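# On Sharp Solvability Thresholds and Optimal Over-Relaxation for a Nonlinear Resolvent Equation with (A, η, m)-Monotonicity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how strongly monotone $B$ must be for the equation $B(x)=(A+\rho M)^{-1}(A(x))$ to be solvable. Let $A$ be $r$-strongly monotone and $\kappa$-Lipschitz with $r<\kappa$. Let $M$ be $(A,\eta,m)$-maximal monotone for $\eta(x,y)=x-y$, with $\rho m<r$, and let $B$ be Lipschitz and $\delta$-strongly monotone. Put $\Lambda=\kappa/(r-\rho m)$. In each finite dimension at least two, all such equations are solvable if and only if $\delta>(r+\kappa)/(2(r-\rho m))$. In an infinite-dimensional Hilbert space, the condition is $\delta\ge\Lambda$. For $\delta>\Lambda$, an over-relaxed algorithm reduces the error by the factor $(\Lambda/(2\delta-\Lambda))^N$ with $N$ resolvent evaluations, and no deterministic method has a better guarantee in dimension at least $2N+2$. Strictly between the two thresholds, randomized methods need a number of evaluations exponential in the dimension, even under a global error bound. The counterexamples also give lower bounds for the class in which $\eta$ is arbitrary.

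**Keywords:** Over-Relaxed Proximal Point Algorithm; $(A,\eta,m)$-Monotonicity; Generalized Resolvent Operator; Sharp Solvability Threshold; Oracle Lower Bound

## 1. Introduction

Many proximal methods replace the classical resolvent by $(A+\rho M)^{-1}\circ A$, where $A$ is a nonlinear kernel [1-5]. Lan [2] introduced $(A,\eta)$-monotone operators and estimated the Lipschitz constant of their resolvents. Verma [3,4] studied hybrid and over-relaxed iterations built from such resolvents. Li [1] added an operator $B$ and considered the following problem in a Hilbert space $H$:

Find $x\in H$ such that
$$B(x)=R(A(x)),\qquad R=(A+\rho M)^{-1}. \tag{1}$$
An equivalent form is
$$0\in S(x):=A(B(x))-A(x)+\rho M(B(x)). \tag{2}$$
The exact version of the iteration proposed in [1] is
$$A(B(x_{n+1}))=(1-\alpha_n)A(B(x_n))+\alpha_nA(R(A(x_n))). \tag{3}$$

Theorem 3.1 of [1] asserts unique solvability and linear convergence. Among its hypotheses are an error bound, a cocoercivity inequality and the condition
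$$\sqrt{1-2\delta+\beta^2}+\Lambda<1,\qquad \Lambda=\frac{\kappa\tau}{r-\rho m}.$$
Here $\beta$ is the Lipschitz constant of $B$, and the other constants are those of Definition 2.1 below. Since $r\le\kappa\tau$, we have $\Lambda\ge1$, so this condition never holds. A routine contraction argument replaces it by $\delta>\Lambda$.

This paper asks how much further the theorem can be improved. The same kernel occurs twice in $R\circ A$, so one may expect some cancellation and a threshold below $\Lambda$. For $\eta(x,y)=x-y$ and $r<\kappa$, we find the exact gain in finite dimension and show that there is none in infinite dimension (Theorem 3.1). Above $\Lambda$, we find the best dimension-free rate of deterministic methods (Theorem 3.2). Between the thresholds, solutions exist in every $\mathbb R^n$ but can be exponentially hard to approximate (Theorem 3.3).

Related smallness conditions have been studied for quasi-variational inequalities [6,7]. Our lower bounds adapt three known ideas:

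- the use of Lipschitz retractions to remove fixed points [8,9];
- the resisting oracle for contractions [10,11];
- the hidden path of Hirsch, Papadimitriou and Vavasis [12], which Rubinstein [13] carried over to the Euclidean norm.

What is new is the exact thresholds and rate for (1), and the realization of these obstructions within the prescribed constants.

**Example 1.1.** Let $B=\delta I$ with $\delta>1$, and let $M$ be constant. Then (2) reads
$$A(\delta x)-A(x)=b.$$
If $A$ is $r$-strongly monotone and $\kappa$-Lipschitz, the left side is continuous and coercive, so a solution exists in finite dimension. Theorem 3.1 shows that in $\ell^2$ a solution exists for all such $A$ and all $b$ exactly when $\delta\ge\kappa/r$.

## 2. Preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space. We fix $r,\kappa,\tau,\rho,\delta>0$ and $m\ge0$ with
$$r<\kappa\tau,\qquad \sigma:=r-\rho m>0,\qquad \Lambda:=\kappa\tau/\sigma.$$

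**Definition 2.1.** The data $\eta:H\times H\to H$, $A,B:H\to H$ and $M:H\to2^H$ are *admissible* if, for all $x,y$:

i) $\|\eta(x,y)\|\le\tau\|x-y\|$;

ii) $A$ is $\kappa$-Lipschitz and $\langle Ax-Ay,\eta(x,y)\rangle\ge r\|x-y\|^2$;

iii) $\langle u-v,\eta(x,y)\rangle\ge-m\|x-y\|^2$ for $u\in Mx$ and $v\in My$, and $A+tM$ is onto for every $t>0$;

iv) $B$ is Lipschitz and $\langle Bx-By,x-y\rangle\ge\delta\|x-y\|^2$.

They are *standard* if, in addition, $\eta(x,y)=x-y$ and $\tau=1$. We write $T=R\circ A$.

**Remark 2.1.** Standard data with constants $r/\tau,\kappa,m/\tau$ are admissible for $r,\kappa,\tau,m$ when $\eta(x,y)=\tau(x-y)$. This leaves $\Lambda$ and Equation (1) unchanged. Standard counterexamples therefore serve for every $\tau$.

**Definition 2.2.** The data satisfy $(E_s)$ if (1) has a solution $x^*$ with
$$\|x-x^*\|\le s\|w\|\qquad(x\in H,\ w\in S(x)).$$
They satisfy $(C_\gamma)$ if
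$$\langle ATx_1-ATx_2,\ ABx_1-ABx_2\rangle\ge\gamma\|ATx_1-ATx_2\|^2\qquad(x_1,x_2\in H).$$

Condition $(E_s)$ is a global form of hypothesis ii) of [1, Theorem 3.1], stated for the operator in (2). It implies uniqueness. Condition $(C_\gamma)$ with $\gamma>1/2$ is hypothesis iii) of that theorem.

Besides the theorems of Brouwer and Schauder, we use the following results.

- **Browder–Minty.** A continuous, monotone, coercive map $H\to H$ is onto.
- **Retraction [8].** If $\dim H=\infty$, there is a Lipschitz retraction of the closed unit ball onto the unit sphere.
- **Extension [14].** A firmly nonexpansive map $J:D\to H$, with $\emptyset\ne D\subset H$, has a firmly nonexpansive extension to $H$ with range in $\overline{\operatorname{conv}}\,J(D)$. Recall that $J$ is firmly nonexpansive exactly when $2J-I$ is nonexpansive.

**Lemma 2.1.** ([2]) For admissible data, $R$ is single-valued and $\tau/\sigma$-Lipschitz, so $T$ is $\Lambda$-Lipschitz. For standard data, $R-I/(2\sigma)$ is $1/(2\sigma)$-Lipschitz.

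**Proof.** If $z_i\in Ru_i$, then $\langle u_1-u_2,\eta(z_1,z_2)\rangle\ge\sigma\|z_1-z_2\|^2$. Both assertions follow. $\square$

The next lemma captures the cancellation between the two occurrences of $A$. Put
$$\Lambda_{\rm f}=\frac{r+\kappa}{2\sigma},\qquad \Lambda_{\rm g}=\frac12+\frac{r+\kappa}{4\sqrt{r\kappa}}.$$
For standard data, $1\le r/\sigma<\Lambda_{\rm f}<\Lambda$.

**Lemma 2.2.** For standard data there are $z_0\in H$ and $C\ge0$ such that
$$\langle Tx-z_0,x-z_0\rangle\le\Lambda_{\rm f}\|x-z_0\|^2+C\|x-z_0\|\qquad(x\in H).$$
If $m=0$ and $A$ is a gradient, $\Lambda_{\rm f}$ may be replaced by $\Lambda_{\rm g}$.

**Proof.** Fix $w_0\in Mz_0$ and let $y=R(Ax+\rho w_0)$. Then $\|y-Tx\|\le\rho\|w_0\|/\sigma=:C$. Put $\xi=x-z_0$, $\zeta=y-z_0$, $d=\xi-\zeta$ and $g=Ax-Ay$. Since $g+\rho w_0\in\rho My$,
$$\langle g,d\rangle\ge r\|d\|^2,\qquad \|g\|\le\kappa\|d\|,\qquad \langle g,\zeta\rangle\ge-\rho m\|\zeta\|^2. \tag{4}$$
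It suffices to deduce $\langle\zeta,\xi\rangle\le\Lambda_{\rm f}\|\xi\|^2$.

By homogeneity let $\|\xi\|=1$, and set $t=\langle\zeta,\xi\rangle$ and $u=\|\zeta-t\xi\|$. We may assume $t>1$, so that $\langle d,\zeta\rangle=t-t^2-u^2<0$. Write $g=\alpha d+g'$ with $g'\perp d$. Then $\alpha\ge r$ and $\|g'\|\le\omega\|d\|$, where $\omega=\sqrt{\kappa^2-r^2}$. The parallelogram spanned by $d$ and $\zeta$ has area $u$, so $\langle g',\zeta\rangle\le\omega u$. Hence (4) gives $\sigma(t^2+u^2)\le rt+\omega u$, that is,
$$\Big(t-\frac r{2\sigma}\Big)^2+\Big(u-\frac\omega{2\sigma}\Big)^2\le\frac{\kappa^2}{4\sigma^2}.$$
Thus $t\le\Lambda_{\rm f}$.

If $A$ is a gradient, the usual inequality for smooth strongly convex functions gives
$$(r+\kappa)\langle g,d\rangle\ge\|g\|^2+r\kappa\|d\|^2\ge2\sqrt{r\kappa}\,\|g\|\|d\|.$$
When $m=0$, rescale $g$ to have norm $\|d\|$. Then (4) holds with $(r,\kappa)$ replaced by $(2\sqrt{r\kappa}/(r+\kappa),1)$, and the same argument gives $t\le\Lambda_{\rm g}$. $\square$

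Our examples use radial maps $y\mapsto\psi(\|y\|)y/\|y\|$ with $\psi$ Lipschitz and $\psi(0)=0$. These are gradients. If the slopes of $\psi$ lie in $[\alpha,\beta]$, the map differs from $\frac{\alpha+\beta}2I$ by a $\frac{\beta-\alpha}2$-Lipschitz map. Indeed, the squared inequality is affine in the cosine of the angle between the two points, and it is clear when that cosine is $\pm1$.

For $0<\varepsilon\le1$, let $\Psi$ be the radial map with profile
$$\psi(t)=\min\{t,(1+\varepsilon-\varepsilon t)_+\}.$$
Its slopes lie in $[-\varepsilon,1]$, and $\|\Psi\|\le1$. It is the identity on the unit ball and vanishes outside the ball of radius $\ell=1+1/\varepsilon$.

Let $\mathcal U_L$ be the set of $L$-Lipschitz maps $U:H\to H$ that vanish outside the unit ball and satisfy $\|U\|\le1$. We now show that, slightly below $\Lambda$, Equation (1) contains every equation $y+U(y)=0$ with $U\in\mathcal U_L$.

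**Lemma 2.3.** Let $\tau=1$, $r/\sigma<\delta<\Lambda$, $0<\gamma<1$ and $L>0$. There is $\lambda_0>0$, independent of $H$, with the following property. For each $\lambda\in(0,\lambda_0]$ there are $p\in H$ and Lipschitz gradients $A_0,M$, with $M$ constant if $m=0$, such that for every $U\in\mathcal U_L$ the data
$$A=A_0-\lambda U(\cdot-p),\qquad B=\delta I,\qquad M$$
are standard and satisfy $(C_\gamma)$. Moreover, with $V=I+U$,
$$\|S(p+y)\|\ge\lambda\|V(y)\|\quad(y\in H),\qquad S(p+y)=\lambda V(y)\quad(\|y\|\le1). \tag{5}$$

**Proof.** Note that $\delta>1$. Choose $a\in(r,\delta r]$ with $k:=\delta(a-\rho m)<\kappa$. Then $k-a>\delta\sigma-r>0$. Choose $\varepsilon\in(0,1]$ with $\varepsilon(k-a)\le(a-r)/2$. Take $\lambda$ so small that
$$b:=k-a-\lambda>0,\qquad \lambda L\le\min\{(a-r)/2,\ \kappa-k\}.$$
Put $g=(\delta-1)a$ and define
$$A_0x=ax+b\Psi(x-p),\qquad \rho Mz=-gp-\rho m\delta\,\Psi(z/\delta-p).$$
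Thus $Ax=ax+W(x-p)$, where $W=b\Psi-\lambda U$ and $\|W\|\le\kappa$. Let $D_1,D_2,D_3$ be the closed balls of radius $\delta\ell$ centered at $p$, $\delta p$, $p/\delta$. By taking $\|p\|$ large, we make them as far apart as needed.

First, $A$ is $r$-strongly monotone and $\kappa$-Lipschitz, and $M$ is $m$-Lipschitz. Up to a constant, $A+tM=aI+W_1+W_2$, with $W_i$ supported in $D_i$. The map $aI+W_1=A$ is onto by the Browder–Minty theorem. The map $aI+W_2$ is onto by the intermediate value theorem on lines through $\delta p$. A preimage of a point of $aD_i$ under $aI+W_i$ must lie in $D_i$. Hence $A+tM$ is onto, and the data are standard.

Next, write $y=x-p$. Since $b+\rho m\delta=g-\lambda$,
$$S(x)=(g-\lambda)(y-\Psi y)+\lambda V(y)+W(\delta x-p).$$
Outside $D_3$ the last term vanishes. The first term vanishes for $\|y\|\le1$. For $\|y\|>1$ it is a nonnegative multiple of $y=V(y)$. On $D_3$ we have $\|S(x)\|\ge g\|y\|-\kappa\ge\lambda\|y\|$ when $\|p\|$ is large. This proves (5).

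It remains to check $(C_\gamma)$. Let $E(\zeta)=a\zeta-\rho m\delta\Psi(\zeta/\delta)$. This radial bijection has slopes in $[k/\delta,a+\rho m]$, and
$$(A+\rho M)(\delta p+\zeta)=ap+E(\zeta)\qquad(\|\zeta\|\le\delta\ell).$$
Set $G=E^{-1}\circ(aI+W)$. Then $G$ is a bijection that is the identity outside the ball of radius $\delta\ell$, so it preserves that ball. For $x\in D_1$ we get $Tx=\delta p+G(y)\in D_2$. For $x\notin D_1$ we have $Tx\notin D_2$, and so $ATx=Ax+gp$. In both cases
$$ATx=a\delta p+aG(y).$$

On the ball of radius $k$, $E^{-1}$ equals $(\delta/k)I$. Therefore $G=G_0-(\delta\lambda/k)U$, where $G_0=E^{-1}\circ(aI+b\Psi)$ is radial with slopes in $[r/(a+\rho m),\delta]$. Write $\Delta$ for the difference of values at two points. Then
$$\delta\langle\Delta G_0,\Delta x\rangle\ge\|\Delta G_0\|^2\ge\Big(\frac r{a+\rho m}\Big)^2\|\Delta x\|^2.$$
For all $\lambda$ below a bound independent of $H$, it follows that
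$$\delta\langle\Delta G,\Delta x\rangle\ge\gamma\|\Delta G\|^2. \tag{6}$$
There are three cases.

- If neither point lies in $D_3$, then $\Delta AB=a\delta\Delta x$, and (6) is the required inequality.
- If neither point lies in $D_1$, then $\Delta AT=a\Delta x$ and $\langle\Delta AT,\Delta AB\rangle\ge a\delta r\|\Delta x\|^2\ge\|\Delta AT\|^2$.
- Otherwise one point lies in $D_1$ and the other in $D_3$. The vectors $\Delta AT-a\Delta x$ and $\Delta AB-a\delta\Delta x$ are bounded independently of $p$ and $U$. Since $\delta>\gamma$, the inequality holds for large $\|p\|$. $\square$

At and above $\Lambda$ we use a second family, in which only $M$ varies.

**Lemma 2.4.** Let $\tau=1$, $\delta\ge\Lambda$, $\mu=\delta/\Lambda$ and $B=\delta I$. There are a gradient $A$ and a point $p$ with the following property. Let $J:H\to H$ be firmly nonexpansive, with range in a compact convex subset $Q$ of the closed ball of radius $\mu$. Then there is $M$ for which the data are standard and
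$$R(u)=\delta p+\Lambda J\big((u-Ap)/\kappa\big). \tag{7}$$
For $\|y\|\le1$, the point $p+y$ solves (1) if and only if $Jy=\mu y$.

**Proof.** Take $\varepsilon=1$ and
$$Ax=\frac{\kappa+r}2x+\frac{\kappa-r}2\,\delta\left[\Psi\Big(\frac{x-p}\delta\Big)-\Psi\Big(\frac{x-\delta p}\delta\Big)\right],$$
with $\|p\|$ so large that the two supports are disjoint. Then $A$ is $r$-strongly monotone and $\kappa$-Lipschitz. Up to constants, it equals $\kappa I$ within distance $\delta$ of $p$, and $rI$ within distance $\delta$ of $\delta p$.

Define $R$ by (7), and let $M=(R^{-1}-A)/\rho$. The relation $R^{-1}$ is $\sigma$-strongly monotone, and its domain lies within distance $\delta$ of $\delta p$. Hence $M+mI$ is monotone. The inclusion $w\in(A+tM)z$ is equivalent to
$$z=R\big(Az+(\rho/t)(w-Az)\big),$$
which has a solution in $\delta p+\Lambda Q$ by Schauder's theorem. Finally, $T(p+y)=\delta p+\Lambda Jy$ for $\|y\|\le1$. $\square$

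The last lemma is a version of the constructions in [12,13]. We prove it because we need a global error bound and queries that reveal a whole ball.

**Lemma 2.5.** There are absolute constants $L,c>0$ such that, for all large $n$, some family of maps $V=I+U$ on $\mathbb R^n$, with $U\in\mathcal U_L$, has the following properties.

i) Each $V$ has a zero $y^*$ in the unit ball, and $\|V(y)\|\ge c\|y-y^*\|$ for all $y$.

ii) Suppose a randomized method makes at most $e^{cn}$ queries, each revealing $V$ on a chosen ball of radius $c$. For some $V$ in the family, its output is within $c$ of $y^*$ with probability at most $e^{-cn}$.

**Proof.** *The path.* Let $\varphi(t)=(1-t^2/4)_+^3$, let $(e_i)$ be the usual basis of $\ell^2$, and put
$$\Gamma(t)=-(-t)_+^3e_1+\sum_{i\ge1}\varphi(t-i)e_i\qquad(t\ge-1).$$
This curve is $C^2$, and at most four coordinates are active at each $t$. On $[-1,0]$ it equals $f(t)e_1$, where $f'>0$, $f(-1)=-1$ and $f(-3/4)<0<f(0)$. For $t\ge0$, its last nonzero coordinate has index $j=\lceil t\rceil+1$, and both $\varphi(t-j)$ and $\varphi'(t-j)$ are positive.

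Thus $\Gamma$ is injective and regular. For $t\ge0$, no convex combination of $\Gamma(t)$ and $\Gamma'(t)$ vanishes. Also, $\Gamma(t+1)$ is the shift of $\Gamma(t)$ for $t\ge2$, and points whose parameters differ by at least $4$ are orthogonal. By compactness, these nondegeneracy properties hold with uniform constants.

Let $N\ge5$ be an integer, and let $v_1,\dots,v_{N+1}\in\mathbb R^n$ be unit vectors with
$$|\langle v_i,v_j\rangle|\le1/16\qquad(i\ne j). \tag{8}$$
The linear map $e_i\mapsto v_i$ changes the norm of a vector with at most eight nonzero coordinates by a factor in $[1/2,2]$. Let $q:[-1,N]\to\mathbb R^n$ be the image of $\Gamma$. There are absolute constants $c_1>0$ and $C_1\ge1$ such that $\|q\|,\|q'\|,\|q''\|\le C_1$ and
$$\|q(t)-q(\tilde t)\|\ge c_1\min\{1,|t-\tilde t|\}, \tag{9}$$
$$\|(1-\chi)q(t)+\chi q'(t)\|\ge c_1\qquad(t\ge0,\ 0\le\chi\le1). \tag{10}$$

Fix $h=\min\{1/25,\ c_1/6,\ c_1^2/(4C_1)\}$. Call the closed $2h$-neighborhood of the curve the tube. Let $y,\tilde y$ be points of the tube with $\|y-\tilde y\|\le h$, and let $q(t),q(\tilde t)$ be nearest points to them. By (9), $|t-\tilde t|<1$. First-order optimality and Taylor's formula give
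$$\langle y-q(t),q(\tilde t)-q(t)\rangle\le C_1h|t-\tilde t|^2.$$
Adding the symmetric inequality and using (9), we obtain
$$c_1|t-\tilde t|\le\|q(t)-q(\tilde t)\|\le2\|y-\tilde y\|.$$
In particular, the nearest parameter $t=t(y)$ is unique.

*The field.* In the tube put $e=y-q(t)$, $t^*=N-2$ and
$$\chi=\min\{1,\ 2-\|e\|/h,\ 4(t+1),\ N-t\},$$
$$\theta=\min\{1,\ \max\{-1,t-t^*\}+2\|e\|/h\},$$
$$V(y)=e+(1-\chi)q(t)+\chi\theta q'(t).$$
Outside the tube put $V(y)=y$. The map $U=V-I$ equals $\chi(\theta q'-q)$ in the tube and vanishes on its boundary. It is Lipschitz with an absolute constant, is bounded by $2C_1$, and is supported in the ball of radius $2C_1$. The point $y^*=q(t^*)$ is a zero of $V$.

If $\chi=1$, then $e\perp q'(t)$, so $\|V\|^2\ge\|e\|^2+c_1^2\theta^2$. Moreover,
$$\|y-y^*\|\le\|e\|+2C_1\min\{1,|t-t^*|\}\le\|e\|+2C_1\big(|\theta|+2\|e\|/h\big).$$
This gives the error bound where $\chi=1$. In the rest of the tube it suffices to bound $\|V\|$ below by an absolute constant.

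- If $t\ge0$ and $\chi<1$, then $\theta=1$, and (10) gives $\|V\|\ge c_1-2h$.
- If $t=-1$, then $\|V\|=\|y\|\ge1-2h$.
- If $-1<t<0$ and $\chi<1$, then $V=e+[(1-\chi)f+\chi\theta f']v_1$ with $e\perp v_1$. Either $\|e\|\ge h/4$, or else $t<-3/4$ and $\theta\le-1/2$. In the latter case the bracket is at most a negative absolute constant.

Outside the tube, $\|V(y)\|=\|y\|\ge2h$, because the curve passes through $0$. There we also have $\|y-y^*\|\le\|y\|+C_1$. So the error bound holds everywhere.

*The queries.* Let the method make $K=\lfloor e^{cn}\rfloor$ queries of radius $h$. Count its output as query $K+1$, and take $N=2K+3$. Choose the $v_i$ independently and uniformly on the sphere.

Consider a simulated run in which query $k$ is answered by the above formulas using only the arc $q([-1,2k-1])$. This arc depends only on $v_1,\dots,v_{2k}$. If those vectors violate (8), answer with the identity. The center $y_k$ of query $k$ is then independent of the $v_j$ with $j\ge2k-1$.

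Suppose (8) holds and $y_k$ is within $3h$ of $q(t)$ for some $t\ge2k-1$. Then $\|y_k\|\le2C_1$, and an integer $j$ nearest to $t$ satisfies
$$j\ge2k-1,\qquad \langle y_k,v_j\rangle\ge\varphi(1/2)-3/16-3h\ge1/2.$$
For a fixed unit vector $w$ and $a>0$ we have $\mathbb P(\langle w,v_j\rangle\ge a)\le e^{-na^2/2}$ [15, Lemma 2.2]. By a union bound, the probability that (8) fails or that such a $k$ exists is $O(N^2e^{-c_2n})$, with $c_2>0$ absolute.

In all other cases the simulated and true runs coincide. Since $t^*=2(K+1)-1$, the output is then farther than $3h$ from $y^*$. Condition on (8) and average to select one $V$. Finally, replace $V(y)$ by $V(2C_1y)/(2C_1)$ and take $c$ small enough. $\square$

## 3. Solvability, Algorithm and Lower Bounds

We begin with existence and uniqueness. "For all standard data" refers to the fixed constants $r<\kappa$, $\rho$, $m$, $\delta$. The Lipschitz constant of $B$ is not restricted.

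**Theorem 3.1.** Let $\tau=1$.

1) If $2\le\dim H<\infty$, then (1) has a solution for all standard data if and only if $\delta>\Lambda_{\rm f}$.

2) If $\dim H=\infty$, then (1) has a solution for all standard data if and only if $\delta\ge\Lambda$. For $r/\sigma<\delta<\Lambda$ and $0<\gamma<1$, there are standard data satisfying $(C_\gamma)$, with $B=\delta I$ and with $M$ constant if $m=0$, for which $\inf_x\|Bx-Tx\|>0$.

3) In any $H$, (1) has exactly one solution for all standard data if and only if $\delta>\Lambda$.

**Proof.** If $\delta>\Lambda_{\rm f}$, Lemma 2.2 gives a constant $C'$ with
$$\langle Bx-Tx,x-z_0\rangle\ge(\delta-\Lambda_{\rm f})\|x-z_0\|^2-C'\|x-z_0\|.$$
In finite dimension, Brouwer's theorem yields a zero of $B-T$. If $\delta\ge\Lambda$, then $B-T$ is also monotone by Lemma 2.1, and the Browder–Minty theorem applies in any dimension. If $\delta>\Lambda$, then $B-T$ is strongly monotone, so the zero is unique.

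For necessity in 1), work in $\mathbb C=\mathbb R^2$ and put $\omega=\sqrt{\kappa^2-r^2}$. Define multiplication operators by
$$A=r+i\omega,\qquad A+\rho M=\sigma\Big(1+\frac{i\omega}{r+\kappa}\Big).$$
Then $\operatorname{Re}M=-m$. The two displayed numbers are linearly independent over $\mathbb R$, so $A+tM\ne0$ for all $t>0$. Direct multiplication gives $T=(r+\kappa+i\omega)/(2\sigma)$. The operator $Bx=Tx+1$ is $\Lambda_{\rm f}$-strongly monotone, and (1) has no solution. In higher dimension, use $A=rI$, $M=0$ and $B=\delta I$ on the remaining coordinates.

For necessity in 2), we may increase $\delta$ and assume $r/\sigma<\delta<\Lambda$. Let $V$ be a Lipschitz retraction of the ball of radius $1/2$ onto its boundary, extended by the identity. Then $V-I\in\mathcal U_L$ for some $L$, and $\|V\|\ge1/2$. Apply Lemma 2.3. Since $S(x)=(A+\rho M)Bx-(A+\rho M)Tx$, we obtain
$$\|Bx-Tx\|\ge\frac{\lambda}{2(\kappa+\rho m)}\qquad(x\in H).$$

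For necessity in 3), apply Lemma 2.4 with $B=\Lambda I$, and let $J$ be the projection onto a nondegenerate segment in the unit ball. Every point of the segment gives a solution. $\square$

For gradient kernels the gap is wider. The finite-dimensional threshold is of order $\sqrt{\kappa/r}$, while the infinite-dimensional one remains $\kappa/r$.

**Corollary 3.1.** Let $m=0$, and consider only standard data in which $A$ is a gradient. All the equations (1) are solvable if and only if $\delta>\Lambda_{\rm g}$ when $2\le\dim H<\infty$, and if and only if $\delta\ge\kappa/r$ when $\dim H=\infty$.

**Proof.** Sufficiency follows from Lemma 2.2 as above.

In the plane, take $A=\operatorname{diag}(r,\kappa)$ and $v=(\sqrt\kappa,\sqrt r)$, and let $M$ be the normal cone of $\mathbb Rv$. Then $Tx=v\langle Av,x\rangle/\langle Av,v\rangle$, and
$$\max_{\|\xi\|=1}\langle T\xi,\xi\rangle=\frac12+\frac{\|v\|\|Av\|}{2\langle Av,v\rangle}=\Lambda_{\rm g}.$$
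Let $B_0$ be the complex multiplication that agrees with $T$ at a maximizer. It is $\Lambda_{\rm g}$-strongly monotone, and $B_0-T$ is singular. Adding a suitable constant to $B_0$ gives an equation with no solution. Extend it to higher dimensions as before.

In infinite dimension, use the example in Theorem 3.1, part 2), with a constant $\delta'\in(\max\{\delta,1\},\Lambda)$. In the notation of Lemma 2.3, keep the gradient $A_0$ as the kernel and set
$$Bx=\delta'x+(\delta'\lambda/k)U(x-p).$$
For small $\lambda$ this is $\delta$-strongly monotone. Where $U(x-p)\ne0$, we have $\|x-p\|\le1/2$, so both $\delta'x$ and $Bx$ lie in the ball on which $A_0+\rho M$ has slope $k/\delta'$. Thus $S(p+y)=\lambda V(y)$ for $\|y\|\le1/2$. Elsewhere (5) applies with $U=0$. Hence $\|S\|\ge\lambda/2$. $\square$

The assumption on $\eta$ in Theorem 3.1, part 1), cannot be dropped.

**Example 3.1.** Let $H=\mathbb C$, $\delta>1$, $\phi=\arccos(1/\delta)$ and $\nu=\phi/\log\delta$. Put
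$$Az=ze^{i\nu\log|z|},\qquad A+\rho M=\delta^{-1}e^{-i\phi}A,\qquad \eta(x,y)=|x-y|\,e^{-i\phi}\frac{Ax-Ay}{|Ax-Ay|},$$
with $A0=0$ and $\eta(x,x)=0$. In polar frames, the derivatives of $A$ and $A^{-1}$ are shears of norm at most $e^{\nu/2}$. Moreover,
$$\langle Ax-Ay,\eta(x,y)\rangle=\delta^{-1}|Ax-Ay||x-y|,\qquad \langle Mx-My,\eta(x,y)\rangle=0.$$
Each $A+tM$ is a nonzero complex multiple of $A$. So, with $Bx=\delta x+1$, the data are admissible for $\tau=1$, $m=0$, $\kappa=e^{\nu/2}$ and $r=e^{-\nu/2}/\delta$. Since $A(\delta x)=\delta e^{i\phi}Ax$, we have $T=\delta I$, and (1) has no solution. Here $\delta/\Lambda=e^{-\nu}\to1$ as $\delta\to\infty$. For arbitrary $\eta$, the threshold $\Lambda$ is therefore asymptotically sharp already in the plane.

We now turn to approximation when $\delta>\Lambda$.

**Algorithm 3.1.** Step 1. Choose $x_0\in H$ and set $n=0$.

Step 2. Evaluate $R(Ax_n)$.

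Step 3. Determine $x_{n+1}$ from
$$Bx_{n+1}-\frac1{2\sigma}Ax_{n+1}=R(Ax_n)-\frac1{2\sigma}Ax_n. \tag{11}$$

Step 4. Stop if the required accuracy is reached. Otherwise increase $n$ by one and go to Step 2.

**Remark 3.1.** Step 3 does not involve $M$. It replaces the inversion of $A\circ B$ in (3) by that of a strongly monotone Lipschitz map. For $A=\kappa I$ and $B=\delta I$, it is (3) with $\alpha_n=2\delta/(2\delta-\Lambda)\in(1,2)$.

**Theorem 3.2.** Let $\tau=1$, $\delta>\Lambda$ and $\vartheta=\Lambda/(2\delta-\Lambda)$.

1) For all standard data, Algorithm 3.1 is well defined and
$$\|x_N-x^*\|\le\vartheta^N\|x_0-x^*\|.$$

2) Let $\dim H\ge2N+2$. Consider a deterministic method that knows $A$, $B$ and $x_0$, and accesses $M$ through $N$ evaluations of $R$. There are standard data, with $A$ a gradient and $B=\delta I$, for which $\|x_0-x^*\|=1$ and the output $\hat x$ satisfies $\|\hat x-x^*\|\ge\vartheta^N$.

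**Proof.** The map $B-A/(2\sigma)$ is Lipschitz and $(\delta-\Lambda/2)$-strongly monotone, hence bijective. Subtract from (11) the same identity at $x^*$. Lemma 2.1 gives
$$(\delta-\Lambda/2)\|x_{n+1}-x^*\|\le\frac1{2\sigma}\|Ax_n-Ax^*\|\le\frac\Lambda2\|x_n-x^*\|.$$
This proves 1).

For 2), take $A,B,p,\mu$ from Lemma 2.4 and put $x_0=p$. An evaluation of $R$ is equivalent to one of $J$. Note that $\mu=(1+1/\vartheta)/2$.

We construct increasing finite sets $\mathcal D_k$ of pairs $(w,v)$, each the graph of a nonexpansive map. A pair records the value $Jw=(w+v)/2$. We also construct orthonormal vectors $e_k$, and put
$$y_k=\sqrt{1-\vartheta^2}\sum_{j=1}^k\vartheta^{j-1}e_j.$$
The invariant is
$$\|v-y_k/\vartheta\|^2+(1-\vartheta^2)\vartheta^{2k-2}\le\|w-y_k\|^2\qquad((w,v)\in\mathcal D_k). \tag{12}$$

Start with $\mathcal D_0=\emptyset$ and $y_0=0$. On receiving the query $w_k$, choose $e_k$ orthogonal to $w_k$, to the earlier $e_j$, and to all vectors in $\mathcal D_{k-1}$. Then (12) at step $k-1$ becomes
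$$\|v-y_k/\vartheta\|\le\|w-y_{k-1}\|. \tag{13}$$
We may therefore add the pair $(y_{k-1},y_k/\vartheta)$. By the extension theorem, we can then answer $w_k$ consistently by a value $Jw_k$ in the convex hull of the recorded values. Add this pair too, and call the result $\mathcal D_k$. Every pair in $\mathcal D_k$ satisfies (13) and has $w\perp e_k$. This gives (12) at step $k$.

After the output $\hat x$ is produced, choose $e_{N+1}$ orthogonal to $\hat x-p$ and to all earlier vectors. These lie in the span of $e_1,\dots,e_N,w_1,\dots,w_N$, so dimension $2N+2$ suffices. Put $y^*=y_N+\vartheta^Ne_{N+1}$, which has norm $1$. By (12), the pair $(y^*,y^*/\vartheta)$ may be added to $\mathcal D_N$.

All recorded values of $J$ have norm at most $\mu$. Extend $J$ to $H$ with range in their convex hull, and apply Lemma 2.4. The resulting resolvent agrees with every answer given. Since $Jy^*=\mu y^*$, the solution is $x^*=p+y^*$. Finally, $\|\hat x-x^*\|\ge\langle x^*-\hat x,e_{N+1}\rangle=\vartheta^N$. $\square$

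**Remark 3.2.** For arbitrary $\eta$ and $\delta>\Lambda$, the map $B^{-1}T$ is a contraction with ratio $\Lambda/\delta$. Its iteration is (3) with $\alpha_n=1$. By Remark 2.1, the lower bound $\vartheta^N$ applies to this class as well, and $\vartheta\ge(\Lambda/\delta)^2$. Thus, in the dimension-free worst case, no deterministic method saves more than half of the resolvent evaluations used by the unrelaxed iteration.

The last theorem covers a range that contains the whole interval $(\Lambda_{\rm f},\Lambda)$.

**Theorem 3.3.** Let $\tau=1$, $r/\sigma<\delta<\Lambda$ and $0<\gamma<1$. There are an absolute constant $c>0$ and a constant $s$, independent of $n$, such that the following holds for all large $n$. Consider a randomized method that knows $B$, $M$ and $x_0$, and evaluates $A$, $A^{-1}$ and $R$ at most $e^{cn}$ times in total. There are standard data on $\mathbb R^n$ such that

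i) $B=\delta I$, and $M$ is constant if $m=0$;

ii) $(E_s)$ and $(C_\gamma)$ hold, and $\|x_0-x^*\|\le1$;

iii) the output satisfies $\|\hat x-x^*\|>c$ with probability at least $1-e^{-cn}$.

**Proof.** Take $L$ and $c$ from Lemma 2.5. Apply Lemma 2.3 to that family with $\lambda=\min\{\lambda_0,c\sigma\}$, and put $x_0=p$. The objects $A_0,B,M,p$ do not depend on $V$. By (5), $x^*=p+y^*$ is a solution, and $(E_s)$ holds with $s=1/(c\lambda)$.

An evaluation of $A$ requires one value of $V$. The point $z=R(u)$ is the unique solution of
$$(A_0+\rho M)z=u+\lambda U(z-p).$$
Since $A_0+\rho M$ is $\sigma$-strongly monotone and $\|U\|\le1$, this point is within $\lambda/\sigma\le c$ of the known point $(A_0+\rho M)^{-1}u$. Hence one ball query determines $R(u)$. The same argument applies to $A^{-1}$, with radius $\lambda/r\le c$. The conclusion follows from Lemma 2.5. $\square$

**Remark 3.3.** 1) One step of (3) uses a bounded number of these evaluations. So, under the hypotheses of Theorem 3.3, no choice of $\{\alpha_n\}$ gives an error bound that tends to zero and depends only on the constants and the initial distance. This remains true when $(E_s)$ and $(C_\gamma)$ are assumed.

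2) The range of $\gamma$ cannot be extended beyond $1$. If $(C_\gamma)$ holds with $\gamma>1$, then $B^{-1}T$ is a $1/\gamma$-contraction for the metric $\|ABx-ABy\|$, which is equivalent to the norm metric.

## 4. Conclusions

For $\eta(x,y)=x-y$, $r<\kappa$ and $\rho m<r$, the worst-case behavior of Equation (1) is as follows.

| Range of $\delta$ | $2\le\dim H<\infty$ | $\dim H=\infty$ |
|---|---|---|
| $\delta\le\Lambda_{\rm f}$ | may have no solution | may have no solution |
| $\Lambda_{\rm f}<\delta<\Lambda$ | solvable, but exponentially many evaluations may be needed | may have no approximate solution |
| $\delta=\Lambda$ | solvable, not always uniquely | solvable, not always uniquely |
| $\delta>\Lambda$ | unique solution, ratio at most $\vartheta$ | unique solution, optimal deterministic ratio $\vartheta$ |

For arbitrary $\eta$ with $r<\kappa\tau$, the constant $\kappa\tau/(r-\rho m)$ is still the threshold for unique solvability, and below it existence fails in infinite dimension. Two questions remain open for that class. The exact finite-dimensional existence threshold is not determined by Example 3.1. The optimal number of resolvent evaluations is determined only up to the factor two in Remark 3.2.
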